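# Gain-Preserving Approximation of Scalar Nonlinear Controllers by a Single Dithered Sector Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection-based controllers combine linear dynamics with a projection that keeps a pair of signals in a sector. We ask how much of nonlinear control this structure can reach. We prove that linear time-invariant filters, one projected integrator and a periodic dither can approximate every scalar fading-memory operator of $L_2$-gain at most $\gamma$. The approximation is uniform in time and over all inputs with prescribed amplitude and rate bounds. The approximating controller is exponentially stable and has gain at most the same $\gamma$ for all inputs. This is certified by a quadratic storage function and the sector inequality alone. A companion result treats exponentially dissipative state-space controllers that start from rest and have a storage function that is convex near the origin.

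**Keywords:** Projection-based control, extended projected dynamical systems, sectors, dissipativity, fading memory, dither.

## I. Introduction

Projection-based control (PBC), with the hybrid integrator-gain system [5] as its best-known instance, aims to escape the limitations of linear time-invariant (LTI) feedback [13] while retaining its tools. One controller state $u$ is projected so that $(e,u)$ stays in a sector
$$
S=\{(e,u)\in\mathbb R^2\mid (u-k_1e)(u-k_2e)\le 0\},\qquad k_1<k_2 . \tag{1}
$$
Heemels and Tanwani [8] describe such loops as extended projected dynamical systems (ePDS) and prove existence and completeness of solutions. Chu, van den Eijnden and Heemels [3] show that the sector enforces dissipativity regardless of the unprojected dynamics, which are then free for performance tuning. Particular benefits, such as the removal of overshoot, are known [15].

This raises the question of what is lost by restricting nonlinear control to PBC. There appear to be two losses. Only one scalar nonlinearity is available, and a pointwise sector bound is a crude way to certify an integral property such as a gain bound. We show that, for scalar controllers and inputs of bounded amplitude and rate, both losses can be made arbitrarily small if the projected integrator receives a periodic dither.

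The controllers we consider have input $d\in\mathbb R$ and output $y\in\mathbb R$, and are given by
$$
\begin{aligned}
\dot z&=Az+B_1d+B_2u, & e&=H_1z, & y&=H_2z+Dd,\\
(\dot e,\dot u)&=\Pi_{S,\mathcal E}\big((e,u),(\dot e,r)\big), & r&=H_3z+c(t).
\end{aligned} \tag{2}
$$
Here $\mathcal E=\{0\}\times\mathbb R$ and $\Pi_{S,\mathcal E}$ is the partial projection of [8]. Thus $\dot u$ is the number closest to $r$ for which $(\dot e,\dot u)$ lies in the tangent cone of $S$ at $(e,u)$. The dither $c$ is a trigonometric polynomial. It supplies no energy, since the sector forces $u=0$ whenever $e=0$.

Our main result is that a scalar fading-memory operator can be approximated by controllers (2) with certified gain $\gamma$ *if and only if* its own gain is at most $\gamma$. This can be read as a nonlinear, approximate counterpart of Darlington's theorem [4], which realizes every rational passive impedance by a lossless network and one resistor.

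Related approximation results use richer nonlinearities. Boyd and Chua [2] use linear filters followed by a multivariate polynomial, and Funahashi and Nakamura [7] use many sigmoids. Recurrent networks with certified gain bounds [11] also use many nonlinear units. One time-multiplexed nonlinear node is used in [1], [14], together with delay lines and time-varying multiplicative weights. To our knowledge, none of these works provides an approximation whose certified gain equals that of an arbitrary nonlinear target.

Our construction borrows the filter bank of [2], time multiplexing [1], [14], energy tanks [6], dithered switching [16], and the resonant reversal of a capacitor voltage from semi-passive damping [12]. The difficulty is that one projection must both compute the nonlinear control law and store energy almost without loss. It must also start doing so from an empty store.

Section II defines the controller class and states the main theorems. Section III shows that one projection can realize a programmable energy tank. Section IV proves the theorems and derives consequences for closed loops.

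## II. Single-Projection Controllers

Throughout, $k_1<k_2$ are arbitrary but fixed. We write $\underline u=\min(k_1e,k_2e)$, $\overline u=\max(k_1e,k_2e)$, $\bar k=\max(|k_1|,|k_2|)$ and $b^\pm=\max(\pm b,0)$. Solutions are understood in the sense of Carathéodory.

**Definition 1.** A *single-projection controller* (SPC) is a finite-dimensional system (2) in which $c$ is a 1-periodic trigonometric polynomial. It is *$\gamma$-certified* if the following two properties hold.

**(P1)** There is a positive semidefinite quadratic form $W(z)$ with $\dot W\le\gamma^2d^2-y^2$ for all $(z,d,u)$ such that $(e,u)\in S$.

**(P2)** There are $M,\lambda_0>0$ such that all solutions satisfy, for $t\ge t_0$,
$$
|(z,u)(t)|\le Me^{-\lambda_0(t-t_0)}|(z,u)(t_0)|+M\sup_{[t_0,t]}|d| .
$$

**Solutions.** We first rewrite the projection in a convenient form.

**Lemma 2.** *For piecewise continuous $d$, the projected equation in (2) is equivalent to $u\in[\underline u,\overline u]$ together with*
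$$
\dot u\ge r\ \text{ a.e. on }\{u<\overline u\},\qquad \dot u\le r\ \text{ a.e. on }\{u>\underline u\}. \tag{3}
$$
*Every initial state with $(e,u)\in S$ gives a unique forward complete solution. On compact intervals it depends continuously on the initial state and on $d$, in the supremum norm.*

*Proof:* Almost everywhere on $\{u=\overline u\}$ we have $\dot u=\dot{\overline u}$. If also $e\neq0$, the projection prescribes $\dot u=\min(r,\dot{\overline u})$, which is then equivalent to $\dot u\le r$. The lower boundary is symmetric, and in the interior both formulations give $\dot u=r$. Almost everywhere on $\{e=0\}$ we have $\dot e=\dot u=0$, and both formulations hold.

For given $e$ and $r$, (3) is a sweeping process for $u-\int r$, so it has a unique locally Lipschitz solution [10]. Consider two solutions, with data $(e,r)$ and $(e',r')$. Wherever $u-u'>\bar k\|e-e'\|_\infty$, we have $u>\underline u$ and $u'<\overline u{}'$, and hence $\dot u-\dot u'\le r-r'$. This gives the classical estimate (cf. [9])
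$$
\|u-u'\|_\infty\le|u(t_0)-u'(t_0)|+\bar k\|e-e'\|_\infty+\textstyle\int|r-r'| .
$$
Picard iteration for $z$ and Gronwall's inequality complete the proof. $\Box$

**Main results.** For $\rho>0$, let $\mathcal U_\rho$ be the set of $\rho$-Lipschitz functions $d:\mathbb R\to[-\rho,\rho]$. It is compact under locally uniform convergence.

**Definition 3** (cf. [2]). An operator $\mathcal N$ on $\mathcal U_\rho$ has *fading memory* if $(\mathcal Nd)(t)=\mathcal N_0(d(t+\cdot))$ for a continuous functional $\mathcal N_0:\mathcal U_\rho\to\mathbb R$ that depends only on the restriction of its argument to $(-\infty,0]$. It has *gain at most $\gamma$* if
$$
\int_{-\infty}^t(\mathcal Nd)^2\le\gamma^2\int_{-\infty}^t d^2 \tag{4}
$$
for all $t$ and all $d\in\mathcal U_\rho$ that vanish on some left half-line.

A solution that starts from rest, extended to earlier times by zero, is a solution on $\mathbb R$. Under (P2) it is bounded whenever $d$ is.

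**Theorem 4.** *Let $\mathcal N$ have fading memory on $\mathcal U_\rho$, and let $\gamma>0$. The following are equivalent.*

*(i) $\mathcal N$ has gain at most $\gamma$.*

*(ii) For each $\varepsilon>0$ there is a $\gamma$-certified SPC such that, for all $d\in\mathcal U_\rho$, every bounded solution on $\mathbb R$ satisfies*
$$
|y(t)-(\mathcal Nd)(t)|\le\varepsilon\quad\text{for all }t\in\mathbb R. \tag{5}
$$
*For an SPC as in (ii) and $d\in\mathcal U_\rho$, every initial state gives $\limsup_{t\to\infty}|y-\mathcal Nd|\le\varepsilon$.*

Without fading memory, trajectories may be sensitive to arbitrarily small errors. In that case we approximate the controller equations instead.

**Theorem 5.** *Let $f:\mathbb R^n\times\mathbb R\to\mathbb R^n$ and $h:\mathbb R^n\times\mathbb R\to\mathbb R$ be continuous and vanish at the origin. Let $V$ be $C^1$, positive definite, radially unbounded and convex near the origin. Suppose that, for some $\kappa,\gamma>0$,*
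$$
\nabla V(\xi)^\top f(\xi,d)\le-2\kappa V(\xi)+\gamma^2d^2-h(\xi,d)^2 \tag{6}
$$
*for all $\xi$ and $|d|\le\rho$. Then for each $\varepsilon>0$ there is a $\gamma$-certified SPC with the following property. If $d\in\mathcal U_\rho$ vanishes for $t\le0$ and the SPC starts from rest, there is a $C^1$ function $\xi$ with $\xi(0)=0$ and*
$$
|\dot\xi-f(\xi,d)|\le\varepsilon,\qquad|y-h(\xi,d)|\le\varepsilon\qquad\text{for all }t\ge0. \tag{7}
$$

Applying either theorem to the output $y-\ell d$ extends it to the supply rates $\gamma^2d^2-(y-\ell d)^2$. The choice $\ell=\gamma$ gives output-strict passivity. The dither cannot be omitted in general: for $c=0$ the response of (2) from rest is homogeneous in $d$, and so is any limit of such responses.

The proofs have two parts. We first show that SPCs approximate a class of ideal systems with one energy store and arbitrary continuous nonlinearities. We then choose these nonlinearities so that the store is charged whenever the output needs it.

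## III. Energy Tanks as Limits of SPCs

In this section $\rho=1$ and $\mathcal U=\mathcal U_1$. Fix $\kappa,C>0$. For $\zeta\in L_\infty(\mathbb R)$, define
$$
\mathcal A[\zeta](t)=\sup_{\tau\le t}\int_\tau^te^{-\kappa(t-t')}\zeta(t')\,dt' . \tag{8}
$$
Let $a=\mathcal A[\zeta]$ and $I(t)=\int_{-\infty}^te^{\kappa t'}\zeta(t')\,dt'$. Then $e^{\kappa t}a(t)=I(t)-\inf_{\tau\le t}I(\tau)$, which is Skorokhod's reflection formula. Hence $0\le a\le\|\zeta\|_\infty/\kappa$, the function $a$ is $2\|\zeta\|_\infty$-Lipschitz, and
$$
\dot a=-\kappa a+\zeta+\lambda,\qquad\lambda=\zeta^-\mathbf 1_{\{a=0\}}\quad\text{a.e.} \tag{9}
$$
The same formula shows that $\mathcal A$ maps weak-$*$ convergent sequences to locally uniformly convergent ones.

A *kernel* is the impulse response of a stable, strictly proper, real rational transfer function. Convolution with a kernel has the same continuity property. It also maps bounded sets of signals to uniformly bounded, uniformly Lipschitz sets.

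A *tank system* is given by
$$
\begin{aligned}
\dot x&=Fx+a\,g(x,a,d), & \mu&=m_0(x,a,d),\\
a&=\mathcal A[\mu j/C], & j&=d-a\mu/2,\qquad y=2j-d .
\end{aligned} \tag{10}
$$
Here $F\in\mathbb R^{n\times n}$ is Hurwitz, and $m_0,g$ are bounded and continuous on $\mathbb R^n\times\mathbb R_{\ge0}\times[-1,1]$. We require that $m_0=d$ and $g=Gd$ for $a\le1$, where $G$ is a fixed vector.

For each system below, we associate a quadruple $(d,y,x,a)$ with every bounded solution on $\mathbb R$ that has $d\in\mathcal U$. The *behavior* of the system is the set of all time shifts of these quadruples. It is a subset of $\mathcal U\times C(\mathbb R;\mathbb R^{n+2})$, which carries the topology of locally uniform convergence.

**Proposition 6.** *Let $\mathcal O$ be an open set containing the behavior of (10). There is a 1-certified SPC whose behavior lies in $\mathcal O$. Its associated signals $x,a$ vanish on every left half-line on which the input and the state vanish.*

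We say that systems $\Sigma^N$ *converge* to $\Sigma$ if every sequence of elements of their behaviors, with $N\to\infty$, has a subsequence converging to an element of the behavior of $\Sigma$. An open set that contains the behavior of $\Sigma$ then contains that of $\Sigma^N$ for large $N$.

All our systems are 1-periodic in time. Shifts can therefore be taken in $[0,1]$, where they converge along a subsequence, and it suffices to consider unshifted solutions. Proposition 6 will follow from three convergence results.

### A. Tank systems are limits of networks

A *network* consists of the equations
$$
\sigma\dot j=-j+d-a\mu/2,\qquad a=\mathcal A[\mu j/C],\qquad y=2j-d, \tag{11}
$$
with $0<\sigma\le1/(2\kappa)$, and finitely many units
$$
\begin{aligned}
\mu_l&=\psi_l(X_l), & X_l&=K_0*d+\sum_{m\ne l}K_{lm}*(a\mu_m),\\
\mu&=\sum_l\mu_l, & x&=\sum_mJ_m*(a\mu_m).
\end{aligned} \tag{12}
$$
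The $\psi_l$ are bounded, nondecreasing and Lipschitz. The functions $K_0$, $K_{lm}$ and the entries of $J_m$ are kernels.

By (9), $W_0=2\sigma j^2+Ca^2$ satisfies
$$
\dot W_0=4jd-4j^2-2\kappa Ca^2\le2-2\kappa W_0 .
$$
Hence every bounded solution of (11) on $\mathbb R$ obeys
$$
2\sigma j^2+Ca^2\le1/\kappa . \tag{13}
$$

**Lemma 7.** *Every tank system is a limit of networks.*

*Proof:* Put $m_1=d$ and $m_{1+i}=d+(g-Gd)_i$ for $1\le i\le n$. Then $g=\Gamma m$ for a constant matrix $\Gamma$, where $m=(m_0,\dots,m_{n+1})$. Moreover $m_i=d+a\Phi_i$, where $\Phi_i$ is continuous and vanishes for $a\le1$.

Let $M$ bound all $|m_i|$, and put $a_{\max}=(\kappa C)^{-1/2}$. Let $x_{\max}$ bound the bounded solutions of $\dot x=Fx+a\Gamma\hat m$ for all signals with $0\le a\le a_{\max}$ and $|\hat m_i|\le M$. Consider the compact set
$$
|x|\le x_{\max},\qquad 0\le a\le a_{\max},\qquad |d|\le1 .
$$
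The functions $\exp(\tau d+pa+q^\top x)$ with $\tau>0$ span an algebra that separates points and vanishes nowhere. By the Stone–Weierstrass theorem, each $\Phi_i$ is therefore within $1/N$ on this set of a finite sum
$$
\sum_lw_{il}\,\phi_l(d+p_la+q_l^\top x).
$$
After truncation outside the relevant range, the $\phi_l$ are bounded, nondecreasing and Lipschitz.

Take $\sigma=1/N$ and $K_0(t)=Ne^{-Nt}$. Write $\hat d=K_0*d$ and $\hat a=K_0*a$, and consider
$$
\hat m_i=\operatorname{sat}_M\Big(\hat d+K_0*\Big[a\sum_lw_{il}\,\phi_l(\hat d+p_l\hat a+q_l^\top x)\Big]\Big),\qquad\dot x=Fx+a\Gamma\hat m ,
$$
where $\operatorname{sat}_M$ clips to $[-M,M]$. These equations have the form (12). There is one unit for each $\hat m_i$, one for each $\phi_l$, and one with constant activation that supplies $a$. No unit feeds itself directly.

Multiply every activation except that of $\hat m_0$ by a small positive factor, and divide the outgoing kernels of that unit by the same factor. The displayed equations are unchanged, and we can arrange that $|\mu-\hat m_0|\le1/N$.

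By (13), $(x,\hat a,\hat d)$ stays in the compact set above. The signals $\mu$ and $j=K_0*(d-a\mu/2)$ are bounded uniformly in $N$, so $x$ and $a$ are uniformly Lipschitz. Along a subsequence, $(d,x,a)$ converges locally uniformly. Since $K_0$ is an approximate identity, we obtain in turn
$$
(\hat d,\hat a)\to(d,a),\qquad \hat m_i\to m_i(x,a,d),\qquad j\to d-a\,m_0(x,a,d)/2,
$$
all boundedly and locally uniformly. The limit solves (10). $\Box$

### B. Networks are limits of a single periodic unit

A *modulator* consists of (11) and
$$
\mu=\psi(t,X),\qquad X=K_0*d+K_1*(a\mu),\qquad x=\sum_mJ_m*(\chi_ma\mu). \tag{14}
$$
Here $K_1$ is a kernel, and $\psi$ is bounded, Lipschitz, 1-periodic in $t$ and nondecreasing in $X$. The $\chi_m$ are continuous and 1-periodic. The signal $x$ is not fed back and serves only the analysis.

**Lemma 8.** *Every network is a limit of modulators.*

*Proof:* Assign a closed arc $I_l\subset\mathbb R/\mathbb Z$ to each unit. We require that the sets $I_l-I_m$ with $l\ne m$ be disjoint from each other and from all sets $I_l-I_l$. Short arcs around generic points have this property, and they are then pairwise disjoint. Choose the following functions on $\mathbb R/\mathbb Z$:

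- Lipschitz $b_l\ge0$, supported in $I_l$, with integral one;
- continuous $\tilde\chi_m$, equal to one on $I_m$ and zero on the other arcs;
- for $l\neq m$, continuous $\varphi_{lm}$, equal to one on $I_l-I_m$ and zero on all other difference sets;
- trigonometric polynomials $\varphi_{lm}^N$ converging uniformly to $\varphi_{lm}$.

For integer $N$, set $\chi_m(t)=\tilde\chi_m(Nt)$ and
$$
\psi(t,X)=\sum_lb_l(Nt)\psi_l(X),\qquad K_1(t)=\sum_{l\ne m}K_{lm}(t)\,\varphi^N_{lm}(Nt).
$$
A kernel multiplied by a sinusoid is again a kernel, so this defines a modulator.

Given a solution, put
$$
X_l=K_0*d+\sum_{m\ne l}K_{lm}*(\chi_ma\mu).
$$
The value $\mu(\tau)$ is zero unless $N\tau$ lies in one of the arcs. For such $\tau$ and for $Nt\in I_l$, the number $\varphi_{l'm}(Nt-N\tau)$ equals $\chi_m(\tau)$ if $l'=l$, and zero otherwise. Hence $X(t)=X_l(t)+o(1)$ whenever $Nt\in I_l$, uniformly in $t$. It follows that
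$$
\chi_l\mu=b_l(Nt)\psi_l(X_l)+o(1),\qquad\mu=\sum_l\chi_l\mu .
$$

By (13), the signals $j,a,x,X_l$ are bounded and Lipschitz uniformly in $N$. They therefore converge locally uniformly along a subsequence, as does $d$. Since $b_l(N\cdot)\to1$ weak-$*$, we have $\chi_l\mu\to\psi_l(X_l)$ weak-$*$. Passing to the limit in the convolutions and in $\mathcal A$ gives (11) and (12). $\Box$

### C. Modulators are limits of SPCs

Replacing $(\psi,a,C)$ by $(\psi/\Lambda,\Lambda a,C/\Lambda^2)$ with $\Lambda>0$ leaves $a\mu$, $j$, $X$ and $x$ unchanged. We may therefore assume $|\psi|\le1/4$ and undo the scaling of $a$ afterwards.

For integer $N$, let $\omega=N^4$ and $k=N^5$. Consider the SPC
$$
\begin{aligned}
\sigma\dot j&=-j+d-q/2, & y&=2j-d,\\
\dot q&=-\kappa q+j/C-\omega p, & e&=kp/(k_2-k_1),\\
\dot p&=-\kappa p+\omega(q-v), & v&=u-k_1e,\\
X&=K_0*d+K_1*q, & r&=R\,(X-c_N(t)),
\end{aligned} \tag{15}
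$$
where $X$ is generated by a Hurwitz realization. The sector condition says that $v$ lies between $0$ and $kp$.

In circuit terms, $q$ is a capacitor voltage and $p$ is a scaled inductor current. The projection will act as a diode whose direction is set by the sign of $r$. Each sign change releases half an oscillation, which reverses $q$ almost without loss.

**Lemma 9.** *The SPC (15) is 1-certified for every $R$ and $c_N$. These can be chosen so that (15) converges to the given modulator as $N\to\infty$.*

*Proof:* **Step 1: the certificate.** For $W=2\sigma j^2+C(q^2+p^2)$ we have
$$
\dot W=d^2-y^2-2\kappa C(q^2+p^2)-2C\omega\,pv . \tag{16}
$$
Since $pv\ge0$ on the sector, (P1) holds. Also $\dot W\le2d^2-2\kappa W$. Together with $|u|\le\bar k|e|$ and the stability of the filter for $X$, this gives (P2).

From now on, consider bounded solutions on $\mathbb R$ with $d\in\mathcal U$. They satisfy $W\le1/\kappa$. Thus $j,q,p,X$ are bounded and $j,X$ are Lipschitz, with constants independent of $N$, $R$, $c_N$ and the solution. The constants in all $O(\cdot)$ terms below are uniform in the same sense.

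**Step 2: the dither.** Let $\operatorname{tri}$ be the 1-periodic triangular wave with range $[-1,1]$ and slopes $\pm4$. Put $\psi_N(t,X)=\psi(t,X)+X/N$. The equation
$$
\psi_N(t,c^\circ(t))=\operatorname{tri}(Nt)
$$
defines a continuous 1-periodic function $c^\circ$. Along a solution, set
$$
\Delta(t)=\psi_N(t,X(t))-\operatorname{tri}(Nt),\qquad s=\operatorname{sgn}\Delta .
$$

For large $N$, the first term of $\Delta$ is bounded by $1/2$ and has Lipschitz constant $O(1)$. Hence $\Delta$ has exactly one zero on each ramp of $\operatorname{tri}(N\cdot)$ and changes sign there. These zeros $t_i$ are at least $1/(4N)$ apart, and $|\Delta(t)|\ge\operatorname{dist}(t,\{t_i\})$. If $L$ is a Lipschitz constant of $\psi_N$ in $X$, then
$$
s\,(X-c^\circ)\ge\operatorname{dist}(t,\{t_i\})/L . \tag{17}
$$
For constant $b\in[-1,1]$, the mean of $\operatorname{sgn}(b-\operatorname{tri})$ is $b$. Therefore
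$$
N\int_t^{t+1/N}s=\psi(t,X(t))+O(1/N). \tag{18}
$$

**Step 3: the diode law.** Let $\vartheta=N^{-11}$. Choose a trigonometric polynomial $c_N$ with $|c_N-c^\circ|\le\vartheta/(2L)$. By (17), $sr\ge R\vartheta/(2L)$ on $[t_i+\vartheta,t_{i+1}-\vartheta]$.

By Step 1, the quantities $\overline u-\underline u$, $|\dot{\overline u}|$ and $|\dot{\underline u}|$ have a common bound $M_N$ that does not depend on $R$. Choose $R$ so that
$$
R\vartheta/(2L)\ge M_N+M_N/\vartheta .
$$
If $s=1$ on this interval, (3) shows that $\overline u-u$ decreases at rate at least $M_N/\vartheta$ wherever it is positive. It thus reaches zero within time $\vartheta$ and stays there. The case $s=-1$ is symmetric. Consequently,
$$
v=k\,s\,(sp)^+\qquad\text{whenever }\operatorname{dist}(t,\{t_i\})\ge2\vartheta . \tag{19}
$$

**Step 4: a comparison trajectory.** Call a function *negligible* if its absolute value has integral $O(1/N)$ over every unit interval.

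Let $\delta=N^{-2}$. Define $\zeta=0$ within distance $2\delta$ of $\{t_i\}$, and $\zeta=sj/C$ elsewhere. Let $b=\mathcal A[\zeta]$, with multiplier $\lambda$ as in (9). Let a tilde denote the average over $[t-\delta,t+\delta]$. Then
$$
\dot{\tilde b}=-\kappa\tilde b+\tilde\zeta+\tilde\lambda,\qquad\dot{\tilde\lambda}=O(1/\delta),\qquad\tilde b\,\tilde\lambda=O(\delta).
$$
The last estimate holds because $\tilde\lambda(t)>0$ forces the Lipschitz function $b$ to have a zero in the averaging window. Moreover, $\tilde\zeta=\tilde\lambda=0$ within distance $\delta$ of $\{t_i\}$, and $\pi/\omega\le\delta$ for $N\ge2$.

On each interval $(t_i,t_i+\pi/\omega)$, define
$$
q^*=-s\tilde b\cos\omega(t-t_i),\qquad p^*=-s\tilde b\sin\omega(t-t_i),\qquad v^*=0 .
$$
Between these intervals, define
$$
q^*=v^*=s\tilde b,\qquad p^*=-s\tilde\lambda/\omega .
$$
The values of $q^*$ and $p^*$ match at the endpoints, so these functions are Lipschitz. They are also $O(1)$. We have $sp^*\le0\le sv^*$, and differentiation gives
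$$
\dot q^*=-\kappa q^*+s\tilde\zeta-\omega p^*,\qquad\dot p^*=-\kappa p^*+\omega(q^*-v^*)+O(N^{-2}).
$$
The difference $s\tilde\zeta-j/C$ is bounded, and it is $O(\delta)$ at distance at least $3\delta$ from $\{t_i\}$. It is therefore negligible.

**Step 5: the error estimate.** Where (19) holds, we have $pv=v^2/k$, $p^*v\le0$ and $pv^*\le|v||v^*|/k$. Hence
$$
\omega(p-p^*)(v-v^*)\ge-\frac{\omega(v^*)^2}{4k}+\omega p^*v^*\ge-O(1/N).
$$
At the remaining times, the left-hand side is $O(\omega k)=O(N^9)$. These times have measure $O(N\vartheta)=O(N^{-10})$ in each unit interval.

Let $Z=(q-q^*)^2+(p-p^*)^2$. The rotation terms cancel in $\dot Z$, so $\dot Z+2\kappa Z$ is bounded above by a negligible function. As $Z$ is bounded on $\mathbb R$, it follows that $Z=O(1/N)$.

**Step 6: the limit.** Associate with the solution the signals
$$
a=\mathcal A[sj/C],\qquad x=\sum_mJ_m*(\chi_mq). \tag{20}
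$$
Since $\zeta-sj/C$ is negligible, (8) gives $a-b=O(1/N)$. Also $b-\tilde b=O(\delta)$. Thus $q^*-sa$ is negligible, and Step 5 shows that $q-sa\to0$ in $L_1$ on compact intervals.

Along a subsequence, $d,j,X,a,x$ converge locally uniformly. By (18), $s$ converges weak-$*$ to $\mu=\psi(t,X)$. Hence $q$ converges weak-$*$ to $a\mu$. Passing to the limit in (20) and in the equations for $j$ and $X$ gives (11) and (14). $\Box$

*Proof of Proposition 6:* Lemma 7 gives a network whose behavior lies in $\mathcal O$. For this fixed network, Lemma 8 gives a modulator with the same property. For this fixed modulator, Lemma 9 gives the required SPC. The last assertion follows from (20). $\Box$

## IV. Approximation of Nonlinear Controllers

Scaling the output of (2), and scaling its input, state and dither together, reduces both theorems to $\gamma=\rho=1$.

Put $\alpha(a)=\min(1,a)$ and $\beta(a)=\min(1,(a-1)^+)$. Given a bounded continuous function $h(x,d)$, we use tank systems with
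$$
m_0=\frac{d-\beta(a)h(x,d)}{\max(1,a)},\qquad\text{so that}\qquad y=(1-\alpha)d+\beta h . \tag{21}
$$
Write $E=Ca^2$ for the stored energy, and define
$$
\|d\|_t^2=\int_{-\infty}^te^{-2\kappa(t-\tau)}d(\tau)^2\,d\tau .
$$
By compactness of $\mathcal U$, any sequence with $\|d\|_0\to0$ tends to zero locally uniformly on $(-\infty,0]$.

The next lemma shows that a small tank charges as soon as an input appears.

**Lemma 10.** *Let $\kappa,\eta>0$. For all sufficiently small $C$, every bounded solution of (10), (21) on $\mathbb R$ with $d\in\mathcal U$ satisfies*
$$
(1-\alpha)|d|\le\eta,\qquad\dot E\ge-2\kappa E+d^2-\beta h^2-\eta^2,\qquad E\le\frac1{2\kappa}. \tag{22}
$$
*Moreover, $E\le\eta^2$ whenever $\beta<1$.*

*Proof:* Choose $C$ with $4C\le\eta^2$ and $\eta^2/(8C)-\kappa>2/\eta$. Where $a\le1$, we have $\mu j=d^2(1-a/2)\ge d^2/2$.

Suppose that $|d(t)|>\eta$. Then $|d|\ge\eta/2$ on $[t-\eta/2,t]$, and on this interval (9) gives $\dot a>2/\eta$ wherever $a<1$. Hence $a(t)\ge1$, which proves the first inequality.

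By (9) and (10),
$$
\dot E=-2\kappa E+2a\mu j=-2\kappa E+d^2-y^2 .
$$
This gives the third inequality. At most one of the two terms of $y$ in (21) is nonzero, so $y^2\le\eta^2+\beta h^2$, which gives the second. Finally, $\beta<1$ means $a<2$, and then $E\le4C\le\eta^2$. $\Box$

*Proof of Theorem 4:* Suppose that (ii) holds. Apply (P1) to solutions from rest on finite intervals and let $\varepsilon\to0$. This gives (4).

Suppose that (i) holds. Then $\mathcal N_0(0)=0$. As $\mathcal N_0$ is bounded, we may replace $\mathcal N$ by $\theta\mathcal N$ with $\theta<1$ close to one. We therefore assume that the gain is at most $\theta<1$. Let $\varepsilon'=\varepsilon/8$.

By uniform continuity, there is $T>0$ such that $|\mathcal N_0(d)-\mathcal N_0(d')|\le\varepsilon'$ whenever $d,d'\in\mathcal U$ agree on $[-T,0]$. Fix $\kappa>0$ with
$$
\theta_1:=1-\theta^2e^{2\kappa(T+1)}>0 .
$$

As in [2], consider the filtered inputs
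$$
x_i^\circ(t)=\int_{-\infty}^te^{-i(t-\tau)}d(\tau)\,d\tau,\qquad i=1,2,\dots
$$
The numbers $x_i^\circ(0)$ are the moments of $d\circ\log$ on $(0,1]$, so they determine the past of $d$. The Stone–Weierstrass theorem gives a polynomial $P$ in $n$ variables with $|P(x^\circ)-\mathcal Nd|\le\varepsilon'$ for all $d\in\mathcal U$. Modify $P$ outside $[-1,1]^n$ to make it bounded and continuous.

Use the tank system with
$$
\begin{gathered}
h=\operatorname{sgn}(P)\,(|P|-4\varepsilon')^+,\qquad F=-\operatorname{diag}(1,\dots,n),\\
g=Gd/\max(1,a),\qquad G=(1,\dots,1)^\top ,
\end{gathered}
$$
and with $C$ as in Lemma 10. Then $\dot x=Fx+G\alpha d$. Hence $x\in[-1,1]^n$, and (22) gives $|x_i-x_i^\circ|\le\eta$. For small $\eta$ we obtain $|P(x)-\mathcal Nd|\le2\varepsilon'$. This has three consequences:

(a) $|h(x)-\mathcal Nd|\le6\varepsilon'$.

(b) $h(x(t))=0$ whenever $|(\mathcal Nd)(t)|\le2\varepsilon'$.

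(c) $|h(x(t))|\le|(\mathcal Nd')(t)|$ whenever $d'\in\mathcal U$ agrees with $d$ on $[t-T,t]$.

Fix $\tau\le t$, and let $d'(t')$ be $d(t')$ clipped at the levels $\pm(t'-\tau+T+1)^+$. Then $d'\in\mathcal U$ and $|d'|\le|d|$. It vanishes before $\tau-T-1$ and equals $d$ after $\tau-T$. By (c) and the gain bound,
$$
\int_\tau^th(x)^2\le\theta^2\int_{\tau-T-1}^td^2 .
$$
Integrating over $\tau\le t$ with weight $2\kappa e^{-2\kappa(t-\tau)}$ gives $\|h(x)\|_t^2\le(1-\theta_1)\|d\|_t^2$. By (22),
$$
E(t)\ge\theta_1\|d\|_t^2-\eta^2/(2\kappa).
$$

If $\beta<1$ at time $t$, then $E(t)\le\eta^2$, and so
$$
\theta_1\|d\|_t^2\le\eta^2\big(1+1/(2\kappa)\big).
$$
For small $\eta$ this forces $|(\mathcal Nd)(t)|\le2\varepsilon'$, and (b) gives $h(x(t))=0$. Thus $\beta h=h$ at all times. Taking also $\eta\le\varepsilon'$, we conclude from (21), (22) and (a) that $|y-\mathcal Nd|\le7\varepsilon'$.

Proposition 6 with $\mathcal O=\{|y(0)-\mathcal N_0(d)|<\varepsilon\}$ now yields (ii).

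For the last claim, take a solution from an arbitrary initial state. It is bounded and Lipschitz in forward time. By Lemma 2, its translates by integers tending to infinity have subsequences that converge to bounded solutions on $\mathbb R$. These satisfy (5), which proves the claim. $\Box$

*Proof of Theorem 5:* Replace $(h,V)$ by $(\theta h,\theta^2V)$ with $\theta\in[1/2,1)$. Then (6) holds with $\theta^2$ in place of $\gamma^2$. The function $\xi$ constructed below stays in the convex hull of
$$
\mathcal K=\{V\le1+1/(2\kappa)\}.
$$
This set is bounded independently of $\theta$. The replacement therefore costs an arbitrarily small error when $\theta$ is close to one.

Use the tank system with $F=-2\kappa I$, $G=0$ and
$$
g=\frac{\beta(a)\,\big(f(x,d)+2\kappa x\big)}{\max(1,a)} .
$$
To make $g$ and $h$ bounded, multiply them by a continuous, compactly supported function of $x$ that equals one on $\mathcal K$. For $x\in\mathcal K$,
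$$
\dot x=\beta f(x,d)-2\kappa(1-\beta)x . \tag{23}
$$

Choose $\varepsilon_0\in(0,1]$ so that $\{V\le2\varepsilon_0\}$ lies in a ball about the origin on which $V$ is convex. Take $\eta^2\le\varepsilon_0$ and $C$ as in Lemma 10. Consider the hypothesis

**(H)** $V(x)-E\le\varepsilon_0$ on $(-\infty,0]$.

Suppose that an element of the behavior of the tank system satisfies (H). Then $x\in\mathcal K$ for $t\le0$. If also $\beta<1$, then $V(x)\le2\varepsilon_0$, and convexity gives $\nabla V(x)^\top x\ge V(x)$. Hence (6) and (23) imply
$$
\dot V\le-2\kappa V+\theta^2d^2-\beta h^2 .
$$
Subtracting the differential inequality in (22) and integrating, we obtain
$$
V(x(t))-E(t)+(1-\theta^2)\|d\|_t^2\le\eta^2/(2\kappa),\qquad t\le0. \tag{24}
$$

Where $\beta<1$, we have $E\le\eta^2$. By (24), $(x,d)$ then tends to zero uniformly as $\eta\to0$. Where $\beta=1$, we have $\dot x=f$ and $y=h$ exactly. For small $\eta$, both $|\dot x-f(x,d)|$ and $|y-h(x,d)|$ are therefore at most $\varepsilon/2$ for $t\le0$.

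Let $\xi(t)=\tau^{-1}\int_{t-\tau}^tx$. The signals $x$ and $d$ are uniformly Lipschitz. For sufficiently small $\eta$ and $\tau$, hypothesis (H) thus implies

**(C)** At $t=0$: $\ V(x)-E<\varepsilon_0$, $\ |\dot\xi-f(\xi,d)|<\varepsilon$ and $|y-h(\xi,d)|<\varepsilon$.

As conditions on $(d,y,x,a)$, (H) is closed and (C) is open, since $\dot\xi(0)=(x(0)-x(-\tau))/\tau$. Let $\mathcal O$ be the set of quadruples that violate (H) or satisfy (C). It is open and contains the behavior of the tank system, so Proposition 6 provides an SPC.

For a solution of this SPC from rest, $x$ and $a$ vanish for $t\le0$. Suppose that $V(x)-E$ reaches $\varepsilon_0$ for a first time. The corresponding shift satisfies (H) but not (C), which is impossible. Hence all shifts satisfy (H), and therefore (C). This proves (7). $\Box$

We now close the loop. Consider a nonlinear plant of the kind studied in [8],
$$
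\dot x_p=f_p(x_p,y,w),\qquad d=G_px_p, \tag{25}
$$
where $f_p$ is continuous and $f_p(0,0,0)=0$. Signals that start at time zero are extended to negative times by zero.

**Corollary 11.** *Connect (25) to an SPC as in Theorem 4(ii).*

*(i) Let $w$ be continuous with $w(0)=0$, and let $\rho'<\rho$. Suppose that, on every interval $[0,T]$, each plant trajectory from rest with $|d|,|\dot d|\le\rho$ and $|y-\mathcal Nd|\le\varepsilon$ satisfies $|d|,|\dot d|\le\rho'$. Then every closed-loop solution from rest satisfies $|y-\mathcal Nd|\le\varepsilon$ on its whole domain.*

*(ii) Suppose that a $C^1$, positive definite, radially unbounded function $V_p$ satisfies*
$$
\nabla V_p(x_p)^\top f_p(x_p,y,0)\le-\alpha_p(x_p)+y^2-\gamma^2d^2
$$
*for all $x_p,y$, where $\alpha_p$ is continuous and positive definite. Then the closed loop with $w=0$ is globally asymptotically stable.*

*Proof:* (i) The signal $\dot d$ is continuous and starts at zero. Suppose that $\max(|d|,|\dot d|)$ first reaches $\rho$ at time $T$. Extend $d|_{(-\infty,T]}$ by a constant. By causality, (5) holds on $[0,T]$. The hypothesis then gives the bound $\rho'$ at time $T$, a contradiction. So no such time exists, and the same extension gives (5) on every compact interval of the domain.

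(ii) By (P1), $\frac{d}{dt}(V_p+W)\le-\alpha_p(x_p)$. Together with (P2), this gives boundedness, completeness and Lyapunov stability. Barbalat's lemma gives $x_p\to0$, and (P2) then gives $(z,u)\to0$. $\Box$

In case (i), the SPC inherits every specification that the loop with $\mathcal N$ meets under actuator errors of size $\varepsilon$. In case (ii), convergence is exact and global, despite the dither and the approximation error.

For LTI plants, no small-gain assumption is needed. Consider a stabilizable and detectable plant with scalar control, scalar measurement, and no feedthrough between them. Equip it with a stabilizing observer-based controller. Let $d$ be the innovation, and add $y$ to the control input. From rest, the performance output $o$ and the innovation satisfy
$$
o=T_1w+T_2y,\qquad d=T_3w,
$$
with stable, proper $T_i$. The map $d\mapsto y$ is the Youla parameter [17].

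**Corollary 12.** *Let the Youla parameter $\mathcal N$ have fading memory on every $\mathcal U_\rho$, with $\mathcal N0=0$. Fix $\varepsilon>0$ and bounds on $|w|$ and $|\dot w|$. Then $\mathcal N$ can be replaced by an SPC with the following two properties. The loop is globally exponentially stable for $w=0$. For every $w$ within the bounds with $w(0)=0$, the response $o$ from rest changes by at most $\varepsilon$ at all times. If $\mathcal N$ has gain at most $\gamma$, the SPC can be chosen $\gamma$-certified.*

*Proof:* The innovation does not depend on $y$, and it lies in $\mathcal U_\rho$ for a suitable $\rho$. Moreover, $T_2$ is bounded on $L_\infty$. If $\mathcal N$ has finite gain, Theorem 4 therefore gives the approximation. Exponential stability follows from (P2) and the cascade structure.

Otherwise, first replace $\mathcal N$ by $\mathcal N'=\operatorname{sgn}(\mathcal N)(|\mathcal N|-\varepsilon')^+$ with $\varepsilon'$ small. This operator is bounded on $\mathcal U_\rho$ and vanishes when $\|d\|_t$ is small, where we take $\kappa=1$. Hence $|(\mathcal N'd)(t)|\le M\|d\|_t$ for some $M$, and $\mathcal N'$ has gain at most $M/\sqrt2$. $\Box$

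## V. Conclusions

On inputs of bounded amplitude and rate, linear dynamics with one dithered sector projection approximate every scalar fading-memory controller of finite gain, without any increase in gain. The certificate involves only three states and the sector inequality. The control law itself resides in the unprojected dynamics and the dither. Under the assumptions of Theorem 5, the same architecture also reproduces dissipative state-space controllers up to arbitrarily small equation errors.

These are existence results. They give no useful bounds on the filter order, the integrator gain or the dither bandwidth. Such bounds, multivariable controllers, and the approximation power of (2) without dither remain open.

## References

[1] L. Appeltant et al. Information processing using a single dynamical node as complex system. *Nature Communications*, 2:468, 2011.

[2] S. Boyd and L.O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Trans. Circuits Syst.*, 32:1150–1161, 1985.

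[3] H. Chu, S.J.A.M. van den Eijnden, and W.P.M.H. Heemels. Projection-based controllers with inherent dissipativity properties. arXiv:2309.14906, 2023.

[4] S. Darlington. Synthesis of reactance 4-poles which produce prescribed insertion loss characteristics. *J. Math. and Phys.*, 18:257–353, 1939.

[5] D.A. Deenen, B. Sharif, S.J.A.M. van den Eijnden, H. Nijmeijer, W.P.M.H. Heemels, and M.F. Heertjes. Projection-based integrators for improved motion control: Formalization, well-posedness and stability of hybrid integrator-gain systems. *Automatica*, 133:109830, 2021.

[6] V. Duindam and S. Stramigioli. Port-based asymptotic curve tracking for mechanical systems. *European J. Control*, 10:411–420, 2004.

[7] K. Funahashi and Y. Nakamura. Approximation of dynamical systems by continuous time recurrent neural networks. *Neural Networks*, 6:801–806, 1993.

[8] W.P.M.H. Heemels and A. Tanwani. Existence and completeness of solutions to extended projected dynamical systems and sector-bounded projection-based controllers. *IEEE Control Systems Letters*, 2023. arXiv:2303.09362.

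[9] M.A. Krasnosel'skii and A.V. Pokrovskii. *Systems with Hysteresis*. Springer, 1989.

[10] J.J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. *J. Differential Equations*, 26:347–374, 1977.

[11] M. Revay, R. Wang, and I.R. Manchester. Recurrent equilibrium networks: Flexible dynamic models with guaranteed stability and robustness. *IEEE Trans. Automat. Control*, 69:2855–2870, 2024.

[12] C. Richard, D. Guyomar, D. Audigier, and H. Bassaler. Enhanced semi-passive damping using continuous switching of a piezoelectric device on an inductor. *Proc. SPIE*, 3989, 2000.

[13] M.M. Seron, J.H. Braslavsky, and G.C. Goodwin. *Fundamental Limitations in Filtering and Control*. Springer, 1997.

[14] F. Stelzer, A. Röhm, R. Vicente, I. Fischer, and S. Yanchuk. Deep neural networks using a single neuron: Folded-in-time architecture using feedback-modulated delay loops. *Nature Communications*, 12:5164, 2021.

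[15] S.J.A.M. van den Eijnden, M.F. Heertjes, W.P.M.H. Heemels, and H. Nijmeijer. Hybrid integrator-gain systems: A remedy for overshoot limitations in linear control? *IEEE Control Systems Letters*, 4:1042–1047, 2020.

[16] G. Zames and N.A. Shneydor. Dither in nonlinear systems. *IEEE Trans. Automat. Control*, 21:660–667, 1976.

[17] K. Zhou, J.C. Doyle, and K. Glover. *Robust and Optimal Control*. Prentice Hall, 1996.
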